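\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{corollary}[proposition]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[proposition]{Definition}

\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\rvx}{\mathbf{x}}
\newcommand{\ry}{\mathrm{y}}
\DeclareMathOperator{\CE}{CE}
\DeclareMathOperator{\RE}{RE}
\newcommand{\takeaway}[2]{\par\medskip\noindent
  \fbox{\parbox{0.97\linewidth}{\textbf{Takeaway #1:} #2}}\par\medskip}

\title{On the Calibration Bound in Multi-Distribution Learning:\\
A Proof by Counting}
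\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A predictor that serves several populations at once is seldom calibrated for
all of them. Verma, Fischer and Nalisnick showed that in \textit{multi-distribution
learning} (MDL) the optimal predictor is the Bayes rule of a distribution of
maximum generalized entropy, and that its calibration error on any other
distribution in the family is at most the difference between the two entropies.
Their proof rests on a saddle point supplied by a minimax theorem. We give a
short proof from the definitions, saddle point included. We pool the
distributions and repeatedly add a copy of one that the pool's Bayes rule serves
badly. This makes the entropy grow faster than the mass of the pool permits, so
the process must stop. The argument uses no separating hyperplanes,
sub-gradients or randomized predictors, and it does not need the loss to be
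convex.
\end{abstract}

\section{Introduction}

Forecasts are often shared. One risk score may be used by many hospitals, or
applied to many demographic groups, each with its own distribution of cases.
\textit{Multi-distribution learning} (MDL) models this by asking for one
predictor with small worst-case risk over a set $\cQ$ of distributions
\citep{haghtalab2022}. Those who act on the forecasts also need to know how far
the reported probabilities are from the frequencies in their own population.

The main theorem of \citet[Proposition 4.1, resting on their Section 3]{verma2024}
answers this question. If $Q^*$ maximizes the generalized conditional entropy
$H$ over $\cQ$, then the optimal predictor is $h^*=Q^*(\ry\mid\rvx)$, and its
calibration error on any $Q\in\cQ$ is at most $H(Q^*)-H(Q)$. Their derivation
combines a minimax theorem for convex losses, the calibration-refinement
decomposition, and the monotonicity of entropy under conditioning. Nearly all
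the difficulty lies in the first ingredient, which is invoked without proof.

We replace that ingredient by a counting argument. A general minimax theorem
has to average strategies, because best responses can jump. For a continuous
proper loss the best response is a conditional frequency, which hardly moves
when a little data joins a large pool. So nothing needs to be averaged.

\paragraph{Summary of Results}
1.~Lemma~\ref{lem:pool} is the counting argument.
2.~Proposition~\ref{prop:attain} deduces that the maximum entropy is the optimal
worst-case risk, attained by a version of $Q^*(\ry\mid\rvx)$.
3.~Proposition~\ref{prop:main} deduces the calibration bound in one line.
The loss need not be convex or strictly proper, and the distributions may have
different supports. Beyond basic facts on conditional expectation and
compactness, the proofs use no outside result.

\section{Background}

\paragraph{Notation}
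Let $\cX$ be a measurable space, $\cY$ a finite label set, and $\Delta$ the
simplex over $\cY$. The class $\cH$ consists of all measurable predictors
$h:\cX\to\Delta$. The loss $\ell:\cY\times\Delta\to[0,M]$ is continuous in the
forecast. For $p,q\in\Delta$ put
\[
L(p,q)=\sum_{y}p_y\,\ell(y,q),\qquad H_\ell(p)=L(p,p),\qquad
d_\ell(p,q)=L(p,q)-L(p,p).
\]
We assume throughout that $\ell$ is \textit{proper}, meaning $d_\ell\ge0$. It
is \textit{strictly} proper if $d_\ell(p,q)=0$ forces $p=q$.

\subsection{Calibration and Refinement}

\begin{definition}\label{def:cal}
\textit{(Calibration and refinement errors)}.
For a distribution $Q$ on $\cX\times\cY$ and $h\in\cH$, let
$g(\rvx)=Q(\ry\mid h(\rvx))$ be the recalibrated predictor. The two errors are
\[
\CE_Q(h)=\E_Q\big[d_\ell(g(\rvx),h(\rvx))\big],\qquad
\RE_Q(h)=\E_Q\big[H_\ell(g(\rvx))\big].
\]
We call $h$ \textit{canonically calibrated} for $Q$ if $g=h$ holds $Q$-almost
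surely.
\end{definition}

\subsection{Risk Minimization}

We work with unnormalized measures. For a finite measure $S$ on $\cX\times\cY$,
write $|S|$ for its mass, $h_S(x)=S(\ry\mid\rvx=x)$ for a version of its Bayes
rule, and
\[
R_S(h)=\int\ell(y,h(x))\,dS,\qquad H(S)=R_S(h_S)=\int H_\ell(h_S(x))\,dS
\]
for its risk and generalized entropy. The risk is linear in $S$, and
$H(cS)=cH(S)$ for $c>0$. Conditioning on $x$ shows that the Bayes rule minimizes
the risk:
\begin{equation}\label{eq:bayes}
R_S(h)-H(S)=\int d_\ell(h_S(x),h(x))\,dS\ \ge\ 0 .
\end{equation}
The next lemma is needed only for losses that are not strictly proper.

\begin{lemma}\label{lem:ties}
\textit{(Ties)}. If $d_\ell(p,q)=0$, then $\ell(y,p)\le\ell(y,q)$ for every $y$.
\end{lemma}

\begin{proof}
For $0<t<1$ let $p_t=(1-t)p+t\delta_y$. Propriety at $p_t$ reads
\[
(1-t)L(p,p_t)+t\,\ell(y,p_t)\le(1-t)L(p,q)+t\,\ell(y,q).
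\]
Since $L(p,q)=L(p,p)\le L(p,p_t)$, we get $\ell(y,p_t)\le\ell(y,q)$. Let $t\to0$.
\end{proof}

\section{Multi-Distribution Learning (MDL)}

\paragraph{Setting and Goal}
Let $\cQ$ be a nonempty convex set of distributions on $\cX\times\cY$, and let
$V=\sup_{Q\in\cQ}H(Q)$. By \eqref{eq:bayes}, every predictor has worst-case risk
at least $V$. The goal is to attain this value. We first come close to it on
finitely many distributions.

\begin{lemma}\label{lem:pool}
\textit{(Pooling)}. For any $Q_1,\dots,Q_k\in\cQ$ and $\epsilon>0$, some mixture
$P$ of the $Q_i$ satisfies $R_{Q_i}(h_P)\le V+2\epsilon$ for all $i$.
\end{lemma}

\begin{proof}
By uniform continuity, choose $n\ge1$ such that $\|p-q\|_\infty\le1/n$ implies
$|\ell(y,p)-\ell(y,q)|\le\epsilon$ for all $y$. Call $S=\sum_i n_iQ_i$ a
\textit{pool} if every $n_i\ge n$.

The forecast $h_{S+Q_i}(x)$ is the average of $h_S(x)$ and $h_{Q_i}(x)$,
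weighted by the densities of $x$ under $S$ and $Q_i$ (taken with respect to the
$\cX$-marginal of $\sum_jQ_j$). In a pool the first weight is at least $n$ times
the second. Hence $\|h_{S+Q_i}(x)-h_S(x)\|_\infty\le1/n$ for $Q_i$-almost every
$x$, and with \eqref{eq:bayes} this gives
\begin{equation}\label{eq:step}
H(S+Q_i)=R_S(h_{S+Q_i})+R_{Q_i}(h_{S+Q_i})\ \ge\ H(S)+R_{Q_i}(h_S)-\epsilon .
\end{equation}

Start from $S=n\sum_iQ_i$. As long as some $i$ has $R_{Q_i}(h_S)>V+2\epsilon$,
add $Q_i$ to $S$. Each addition raises the mass by $1$ and, by \eqref{eq:step},
the entropy by at least $V+\epsilon$. As $S/|S|\in\cQ$, after $m$ additions
\[
m(V+\epsilon)\ \le\ H(S)\ \le\ |S|\,V\ =\ (nk+m)V .
\]
So $m\le nkV/\epsilon$ and the process stops. Take $P=S/|S|$ for the final pool.
\end{proof}

For exact attainment, \citet[Section 3]{verma2024} take $\cQ$ and $\cH$ to be
compact and convex, the risk to be continuous on $\cQ\times\cH$, and the loss to
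be convex. We need only part of this.

\begin{proposition}\label{prop:attain}
\textit{(The lower bound is attained)}. Suppose that $\cQ$ and $\cH$ are compact
in topologies for which $R_Q(h)$ is upper semicontinuous in $Q$ and lower
semicontinuous in $h$. Then $H$ has a maximizer on $\cQ$. For every maximizer
$Q^*$ there is a version $h^*$ of $Q^*(\ry\mid\rvx)$ such that
\begin{equation}\label{eq:saddle}
R_Q(h^*)\le V=H(Q^*)\qquad\text{for all }Q\in\cQ .
\end{equation}
\end{proposition}

\begin{proof}
The function $H(Q)=\inf_hR_Q(h)$ is upper semicontinuous, so it has a maximizer.
Fix any maximizer $Q^*$. The sets $\{h:R_Q(h)\le V+2\epsilon\}$, for $Q\in\cQ$
and $\epsilon>0$, are closed, and any finitely many of them meet by
Lemma~\ref{lem:pool}. By compactness, some $h$ has $R_Q(h)\le V$ for all
$Q\in\cQ$.

Taking $Q=Q^*$ and using \eqref{eq:bayes}, we find $d_\ell(h_{Q^*}(x),h(x))=0$
for $Q^*$-almost every $x$. Put $h^*=h_{Q^*}$ wherever this divergence vanishes,
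and $h^*=h$ elsewhere. Then $h^*$ is a version of $Q^*(\ry\mid\rvx)$, and by
Lemma~\ref{lem:ties} its loss is nowhere larger than that of $h$.
\end{proof}

Together, \eqref{eq:bayes} and \eqref{eq:saddle} say that $(Q^*,h^*)$ is a saddle
point. The choice of version matters only at inputs that $Q^*$ does not see, but
there it cannot be arbitrary (Appendix~\ref{app:examples}).

\takeaway{1}{Adding a distribution to a large pool raises the entropy by at
least its current risk, up to $\epsilon$. Entropy per unit mass never exceeds
$V$, so risks well above $V$ cannot persist.}

\section{Calibration in MDL}

We now obtain the theorem of \citet{verma2024}. Its closing clause says,
informally, that calibration on $Q$ requires a relation between $Q$ and $Q^*$.
We state the relation derived in their proof, and add an explicit obstruction.

\begin{proposition}\label{prop:main}
\textit{(Entropy gap bound)}. Let $Q^*$ and $h^*$ be as in
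Proposition~\ref{prop:attain}. For every $Q\in\cQ$,
\[
\E_Q\big[d_\ell\big(Q(\ry\mid h^*(\rvx)),\,h^*(\rvx)\big)\big]\ \le\
\E_{Q^*}\big[H_\ell(Q^*(\ry\mid\rvx))\big]-\E_Q\big[H_\ell(Q(\ry\mid\rvx))\big].
\]
Moreover, $h^*$ can be canonically calibrated for $Q$ only if
$\E_Q[H_\ell(h^*(\rvx))]\le\E_{Q^*}[H_\ell(h^*(\rvx))]$. It is not calibrated
for any $Q$ that has the input marginal of $Q^*$ and a different label marginal.
\end{proposition}

\begin{proof}
Let $g(\rvx)=Q(\ry\mid h^*(\rvx))$. Conditioning on $h^*(\rvx)$ gives
$R_Q(h^*)=\E_Q[L(g,h^*)]$ and $R_Q(g)=\E_Q[L(g,g)]$. By \eqref{eq:saddle} and
\eqref{eq:bayes},
\begin{equation}\label{eq:cal}
\CE_Q(h^*)=R_Q(h^*)-R_Q(g)\ \le\ H(Q^*)-H(Q),
\end{equation}
which is the bound. If $g=h^*$ almost surely, then
$\E_Q[H_\ell(h^*(\rvx))]=R_Q(h^*)\le H(Q^*)$. In that case the label marginal of
$Q$ is $\E_Q[h^*(\rvx)]$, which equals the label marginal of $Q^*$ whenever the
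input marginals agree.
\end{proof}

Line \eqref{eq:cal} applies to every predictor satisfying \eqref{eq:saddle}. It
therefore covers every saddle point, however obtained.

\begin{corollary}
\textit{(Trade-off and disparity)}. For every $Q\in\cQ$,
\[
\CE_Q(h^*)+\RE_Q(h^*)\le V
\qquad\text{and}\qquad
\CE_Q(h^*)\le M\sup_A|Q(A)-Q^*(A)| .
\]
\end{corollary}

\begin{proof}
Since $\RE_Q(h^*)=R_Q(g)$, the sum equals $R_Q(h^*)\le V$. For the second claim,
$H(Q^*)-H(Q)\le R_{Q^*}(h_Q)-R_Q(h_Q)$, and the loss lies in $[0,M]$.
\end{proof}

\takeaway{2}{Calibration error is the risk saved by recalibrating. On $Q$, the
risk starts at no more than $H(Q^*)$ and cannot fall below $H(Q)$.}

\section{Related Work}

\paragraph{Maximum Entropy and MDL}
The theorem proved here is due to \citet{verma2024}. The principle that maximum
entropy is robust Bayes goes back to \citet{topsoe1979} and
\citet{grunwald2004}, and \citet{frohlich2024} apply it to imprecise forecasts
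on finite spaces. The closest conditional results are those of
\citet{farnia2016}. Their Theorem 1.A obtains a saddle point for finite $\cX$ by
passing to randomized rules. Their Theorem 1.B assumes that Bayes rules vary
continuously with the distribution, and concludes that \emph{every} Bayes rule
of $Q^*$ is minimax. Under such an assumption there is a short classical
argument: mix $Q^*$ with a little of $Q$ and pass to the limit.
Lemma~\ref{lem:ties} is a pointwise instance of it. That argument does not give
Proposition~\ref{prop:attain}, since the limiting predictor depends on $Q$ and
can violate the bound on another distribution (Appendix~\ref{app:examples}).

\paragraph{Relation to Online Learning}
Proving a minimax identity by repeated play is a well-known idea
\citep{freund1999}, as is the reduction to finite subfamilies \citep{fan1953}.
Inequality \eqref{eq:step} is the be-the-leader step \citep{kalai2005} combined
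with the stability of frequencies. \citet{luo2024} use this combination to bound
regret for Lipschitz proper losses without covariates. Repeatedly adding data
from the worst-off group is the strategy of \citet{abernethy2022}, whose
guarantees concern averaged iterates and convex losses, while
\citet{diana2021} reweight the groups and return a randomized model. Our
contribution is to seed the pool with $n$ copies of each distribution and use
its entropy as a stopping argument. The seed makes each step stable at all
inputs at once, whatever the supports. The last Bayes rule is then itself the
answer, which removes the averaging step and the convexity of the loss that it
requires.

\paragraph{Calibration and Recalibration}
The equality in \eqref{eq:cal} is a form of the classical decomposition of proper
scores \citep{degroot1983,brocker2009,kull2015}. This last step follows
\citet{verma2024}, except that treating $g$ as just another predictor lets
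\eqref{eq:bayes} stand in for the concavity of entropy.

\section{Consequences}\label{sec:consequences}

\paragraph{Distributionally Robust Optimization}
The hypothesis on $\cH$ in Proposition~\ref{prop:attain} holds automatically in
two common cases. If $\cX$ is countable and discrete, use the product topology
on $\Delta^{\cX}$, in which every $R_Q$ is continuous. If $\ell$ is convex and
all input marginals have densities with respect to one probability measure
$\mu$, use the weak topology of $L^2(\mu;\mathbb{R}^{\cY})$. There $\cH$ is
closed, bounded and convex, hence weakly compact, and each $R_Q$ is convex and
norm-continuous, hence weakly lower semicontinuous. The second case includes
ambiguity sets formed by reweighting a nominal distribution.

\paragraph{Min-Max Fairness}
For $k$ groups, let $\cQ$ be the convex hull of $Q_1,\dots,Q_k$. With no
topological assumption, Lemma~\ref{lem:pool} and the calculation in
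\eqref{eq:cal} give one mixture $P$ whose Bayes rule satisfies
\[
\CE_{Q_i}(h_P)\le V-H(Q_i)+2\epsilon\qquad(i=1,\dots,k).
\]
If $\ell$ is $G$-Lipschitz in $\|\cdot\|_\infty$ with $G>0$, this takes at most
$\lceil G/\epsilon\rceil kM/\epsilon$ additions.

\section{Discussion}

\paragraph{Conclusions}
The calibration bound for MDL follows from two properties of conditional
probabilities: they minimize proper risk, and they are stable under small
additions to a pool. Counting turns these into an approximately optimal
predictor, and compactness makes it exact.

\paragraph{Limitations and Future Work}
Like the original, our result concerns population risks and unrestricted
predictors, and exact attainment uses compactness of $\cH$. We have not verified
that hypothesis for undominated families such as Wasserstein balls on a
continuous space, although Lemma~\ref{lem:pool} applies to their finite
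subfamilies. We also do not revisit the results of \citet{verma2024} on
downstream costs or on the choice of divergence. A finite-sample analysis of
pooling would be a natural next step.

\appendix
\section{Examples}\label{app:examples}

These examples explain the form of the statements and are not used in the
proofs. In each, $\cY=\{0,1\}$, a forecast $p$ is the probability of label $1$,
and $\ell(y,p)=(y-p)^2$.

\paragraph{The Bound Is Sharp}
Let $\cX$ be one point and let $\cQ$ contain all Bernoulli distributions. Then
$h^*=1/2$. Under $\mathrm{Bernoulli}(q)$ its calibration error is
$(q-1/2)^2=1/4-q(1-q)$, which is exactly the entropy gap.

\paragraph{Convexity of $\cQ$ Is Needed}
Keep only $q=0$ and $q=1$ in the previous example. Both entropies vanish, yet
the Bayes rule of either distribution has calibration error $1$ on the other.

\paragraph{The Version Matters}
Let $\cX=\{a,b,c\}$ and let $\cQ$ be the convex hull of
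\[
Q^*=\tfrac12\delta_{(a,0)}+\tfrac12\delta_{(a,1)},\qquad
Q_j=\tfrac12\delta_{(b,j)}+\tfrac12\delta_{(c,0)}\quad(j=0,1).
\]
A mixture with weight $1-t$ on $Q^*$ has entropy at most $(1-t)/4+t/8$. So $Q^*$
is the unique maximizer and $V=1/4$. For every $0<t<1$, the Bayes rule of
$(1-t)Q^*+tQ_1$ takes the values $(1/2,1,0)$ on $(a,b,c)$, and so does its limit
as $t\to0$. This limit is a version of $Q^*(\ry\mid\rvx)$, but its calibration
error on $Q_0$ is $1/2$, whereas $H(Q^*)-H(Q_0)=1/4$. The version $(1/2,1/2,0)$
has risk $1/8$ on both $Q_0$ and $Q_1$, and satisfies \eqref{eq:saddle}.

\end{document}
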